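# A Short Correctness Proof for the Symbolic Bellman Backup in First-Order MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Boutilier, Reiter and Price that symbolic dynamic programming correctly computes the Bellman backup of a first-order Markov decision process. The assumptions are theirs: there are finitely many action types, each with finitely many deterministic outcomes, and the reward, the outcome probabilities and the previous value function are given by finite case statements with numerical values. Formulae may use arbitrary quantification, and the domain may be infinite. The proof rests on one identity: before the algorithm maximizes, the values of its true cases are exactly the Q-values available to the agent. Taking the largest element on each side gives the theorem.

## 1 Introduction

Planning problems with objects, relations and uncertain effects are naturally modeled as *first-order Markov decision processes (FOMDPs)*. Their state and action spaces may be infinite, so the tables of classical dynamic programming are of little use. *Symbolic dynamic programming* [Boutilier *et al.*, 2001] replaces a table by a *case statement*, a finite list of formulae labeled with numbers. The main theorem of that paper says that a certain case statement represents the result of one Bellman backup.

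The original proof transforms the definition of the backup into this case statement through about a dozen rewritings. Later treatments proceed operator by operator. They construct the Q-function of each action type, maximize over its parameters, and then maximize over types [Sanner and Boutilier, 2005; Wang *et al.*, 2008; Khardon and Sanner, 2017]. The first approach carries the maximality condition through every rewriting. The second needs a justification for every stage.

In this paper we postpone maximization to the last line of the proof. We fix a situation and check that the specification and the algorithm determine *the same set of numbers*. This check never compares two values, and it treats action types and action parameters together. Both the specification and the algorithm then return the largest member of the set. The algorithm and the theorem are due to Boutilier *et al.* [2001]. Our contribution is the shorter argument, which uses none of their intermediate results.

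Sections 2 and 3 recall MDPs and their first-order representation. Section 4 gives the construction and the proof. Section 5 compares the proof with earlier ones and credits the ideas it shares with them, and Section 6 comments on its scope.

## 2 Markov Decision Processes

Consider an MDP with reward function $R$, transition probabilities $\Pr(s,a,t)$ and discount factor $\gamma$. The *Bellman backup* of a value function $U$ is the function $V$ given by

$$Q(a,s)=R(s)+\gamma\sum_t \Pr(s,a,t)\,U(t), \tag{1}$$

$$V(s)=\max_a Q(a,s), \tag{2}$$

where $a$ ranges over the actions executable at $s$. *Value iteration* starts from $V^0=R$ and takes $V^n$ to be the backup of $V^{n-1}$ [Bellman, 1957; Puterman, 1994].

## 3 First-Order Representation of MDPs

We use the framework of Boutilier *et al.* [2001], which builds on that of Reiter [2001]. Numbers and arithmetic have their usual meaning in all models. The domain of objects is unrestricted.

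### 3.1 The Situation Calculus

The term $do(a,s)$ denotes the situation reached from $s$ by the deterministic action $a$. A *fluent* is a predicate whose last argument is a situation. A *state formula* is one whose only situation term is the free variable $s$, occurring as the last argument of fluents. Each deterministic action type $n$ has a precondition axiom, and each fluent $F$ has a successor state axiom:

$$\mathit{Poss}(n(\vec x),s)\equiv\Pi_n(\vec x,s),\qquad F(\vec y,do(a,s))\equiv\Phi_F(\vec y,a,s).$$

Here $\Pi_n$ and $\Phi_F$ are state formulae.

For a state formula $\psi$, the *regression* $\mathit{Regr}(\psi(do(a,s)))$ is obtained by replacing every fluent atom with the corresponding instance of $\Phi_F$, renaming bound variables where necessary [Reiter, 1991]. The result is a state formula. In a model of the axioms, each atom has been replaced by a formula that agrees with it under every assignment, so regression does not change truth values.

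### 3.2 Stochastic Actions

There are finitely many *stochastic action types* $A(\vec x)$, and every stochastic action is an instance of one of them (*domain closure*). When the agent performs $A(\vec x)$, nature executes one of finitely many deterministic actions $n_1(\vec x),\dots,n_m(\vec x)$, where the list depends on $A$. The $j$th is chosen with probability $\mathit{prob}(n_j(\vec x),A(\vec x),s)$.

The action is *executable* when at least one of these outcomes is possible. By the precondition axioms, this is expressed by the state formula

$$\mathit{Exec}_A(\vec x,s)=\bigvee_j\Pi_{n_j}(\vec x,s).$$

### 3.3 The Case Notation

A *case statement* $C=\mathit{case}[\phi_1,t_1;\dots;\phi_l,t_l]$ is a finite list of *rows*, each consisting of a state formula $\phi_i$ and a numerical constant $t_i$, its *value*. A row is *true* when its formula is. The expression $v=C$ abbreviates $\bigvee_i(\phi_i\wedge v=t_i)$.

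We say that $C$ *represents* a term $f$ if $f=v\equiv v=C$ holds under every assignment. In other words:

> Some row of $C$ is always true, and every true row carries the value of $f$.

This holds in particular when $f=C$ and the $\phi_i$ partition state space, as in the original setting.

The statement $C\oplus D$ has a row $(\phi\wedge\psi,\ t+u)$ for each row $(\phi,t)$ of $C$ and each row $(\psi,u)$ of $D$. The statement $C\otimes D$ is defined likewise, with $t\cdot u$. The statement $\gamma\cdot C$ multiplies each value by $\gamma$, and $\mathit{Regr}(C)$ regresses each formula.

## 4 Dynamic Programming with FOMDPs

We first set out the specification and the construction, and then prove that they agree. Our (3), (4) and (6) are numbered as in [Boutilier *et al.*, 2001], with action preconditions included in (3).

### 4.1 The Symbolic Backup

The first-order forms of Eqs. (1) and (2) are

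$$Q(A(\vec x),q,s)\;\equiv\;\mathit{Exec}_A(\vec x,s)\;\wedge\; q=R(s)+\gamma\sum_{j=1}^m \mathit{prob}(n_j(\vec x),A(\vec x),s)\cdot U(do(n_j(\vec x),s)), \tag{3}$$

$$V(s)=v\;\equiv\;(\exists a)Q(a,v,s)\;\wedge\;(\forall b,w)[Q(b,w,s)\supset w\le v]. \tag{4}$$

Here $a$ and $b$ range over stochastic actions. We read "$V(s)=v$" as a relation between $s$ and $v$, so the existence of a maximum is not presupposed.

Let $\mathit{rCase}(s)$, $\mathit{pCase}^A_j(\vec x,s)$ and $\mathit{uCase}(s)$ represent the reward, the outcome probabilities and $U$. For each action type $A$, the algorithm forms

$$\mathit{rCase}(s)\;\oplus\;\gamma\cdot\bigoplus_{j=1}^m\Big[\mathit{pCase}^A_j(\vec x,s)\otimes\mathit{Regr}\big(\mathit{uCase}(do(n_j(\vec x),s))\big)\Big] \tag{5}$$

and conjoins $\mathit{Exec}_A(\vec x,s)$ to every row. Call the result $\mathit{qCase}_A$.

Let $V_1>\dots>V_k$ be the distinct values occurring in all the $\mathit{qCase}_A$. Let $G_i(s)$ be the disjunction of the formulae $(\exists\vec x)\,\alpha(\vec x,s)$, taken over all types $A$ and all rows $(\alpha,V_i)$ of $\mathit{qCase}_A$. (The original paper writes $\gamma_i$ for $G_i$.) The output of the algorithm is

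$$\mathit{vCase}(s)=\mathit{case}\big[\,G_i(s)\wedge\neg G_1(s)\wedge\dots\wedge\neg G_{i-1}(s),\;V_i\;:\;i\le k\,\big]. \tag{6}$$

### 4.2 Correctness of the Backup

Fix a model and a situation $s$. We claim that

$$\{\,q:(\exists a)Q(a,q,s)\,\}\;=\;\{\,V_i:G_i(s)\,\}. \tag{7}$$

Call the $2m+1$ case statements combined in (5) its *factors*. Since regression preserves truth, they represent the $2m+1$ terms $R$, $\mathit{prob}$ and $U$ in Eq. (3). By the definitions of $\oplus$ and $\otimes$, a row of $\mathit{qCase}_A$ is made by picking one row from each factor. Its formula conjoins $\mathit{Exec}_A$ with the picked formulae. Its value is the expression for $q$ in Eq. (3), with the picked values in place of those terms.

Suppose $Q(a,q,s)$ holds. By domain closure $a=A(\vec x)$ for some $A$ and $\vec x$, and by Eq. (3) this action is executable. Pick from each factor a row that is true at $\vec x$. These rows carry the actual values of their terms, so they make a true row of $\mathit{qCase}_A$ with value $q$. Hence $q=V_i$ for some $i$, and $\vec x$ witnesses $G_i(s)$.

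Conversely, suppose $G_i(s)$ holds. Then some $\mathit{qCase}_A$ has a row with value $V_i$ that is true at some $\vec x$. So $A(\vec x)$ is executable, and the picked rows, being true, carry the actual values of their terms. Eq. (3) gives $Q(A(\vec x),V_i,s)$. This proves Eq. (7).

Now the right side of Eq. (4) says that $v$ is the largest member of the first set in Eq. (7). Since the $V_i$ decrease, $v=\mathit{vCase}(s)$ says that $v$ is the largest member of the second. We have proved:

**Theorem 1** [Boutilier *et al.*, 2001] *Suppose there are finitely many stochastic action types, each with finitely many outcomes. Take any model of the precondition and successor state axioms, domain closure, and the specifications (3) and (4), in which the reward, the outcome probabilities and $U$ are represented by the given finite case statements with numerical values. Then, for every situation $s$ and number $v$,*

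$$V(s)=v\;\equiv\;v=\mathit{vCase}(s).$$

*That is, the case expression (6) correctly represents $V$.*

Assume now, as Boutilier *et al.* do, that some action is executable in every situation. Three further properties follow at once.

1. **Partition**: The set in Eq. (7) is nonempty, so there is a least $i$ for which $G_i(s)$ holds. Row $i$ is then the only true row of (6). Thus $V$ is a total function, and the rows of (6) partition state space. As their values are distinct, the nonempty cells are exactly the level sets of $V$.
2. **Iteration**: The formulae of (6) are state formulae with only $s$ free, so $\mathit{vCase}$ can serve as the next $\mathit{uCase}$. By induction, starting from $\mathit{rCase}$, the algorithm represents every $V^n$.
3. **Greedy actions**: Both directions of the proof keep $A$ and $\vec x$ fixed. So if $V(s)=V_i$, then $A(\vec x)$ attains the maximum iff some row of $\mathit{qCase}_A$ with value $V_i$ is true at $\vec x$.

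### 4.3 An Illustration

Take the logistics domain of Boutilier *et al.* [2001], restricted to unloading and a no-op. Let $R$ and $U$ both equal 10 when some box is in Rome and 0 otherwise, and let $\gamma=0.9$. In dry weather, unloading succeeds with probability 0.9 and otherwise has no effect.

Consider a dry situation with no box in Rome. Some boxes are on trucks in Rome, and others are on trucks elsewhere. Unloading a box of the first kind makes true a row with value

$$0+0.9\,(0.9\cdot10+0.1\cdot0)=8.1.$$

Every other executable action makes true a row with value 0. Both sides of Eq. (7) are therefore $\{8.1,\,0\}$, even if there are uncountably many boxes. Exactly two of the $G_i$ hold, and (6) returns the larger value.

## 5 A Comparison with Earlier Proofs

**The Original Derivation.** Boutilier *et al.* [2001] treat the two conjuncts of Eq. (4) separately. They obtain the $G_i$ from the first by moving existential quantifiers into case statements. They obtain the $G_i$ again from the second, by expanding a case statement in the antecedent of an implication, turning a universal quantifier into an existential one, and evaluating numerical comparisons.

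We need neither chain of rewritings, because Eq. (4) depends on $Q$ only through the set in Eq. (7). They also assert that the case statements for $Q$ and for $V$ partition state space. We do not use the first assertion, and the second is a by-product.

**Operator-by-Operator Accounts.** The shortest earlier account that we know is that of Sanner and Boutilier [2005], and it is also the closest to ours. They observe that quantifying the parameters of one action type makes its rows overlap, and explain informally that sorting and negating selects the best value. A full proof along these lines checks that $\oplus$ and $\otimes$ compute sums and products on partitions, that the modified quantifier computes a maximum within one type, and that a further operation computes the maximum across types. Sanner and Boutilier [2009] develop this calculus, and Sanner [2008] justifies it by a correspondence with ground MDPs.¹

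Our proof has Eq. (7) as its only intermediate statement. It maintains no partition, and it forms no value function for an individual action type and no ground MDP. The saving here is smaller than the saving over the original derivation, since the reason why sorting works is the same.

**Restricted Languages.** Kersting *et al.* [2004] use decision lists, in which the first true rule performs the maximization. Wang *et al.* [2008] prove correctness and convergence of value iteration for first-order decision diagrams, whose value is the largest leaf reached by any valuation. Khardon and Sanner [2017] present a related calculus with more general aggregation.

The ideas of evaluating at a fixed interpretation and of collecting the values reached by all bindings come from this line of work. There, a set of reached values matters through its aggregate, and variables must be standardized apart before sums are taken. Here the set is exactly the set of Q-values, so no maximum is ever moved across a sum. The decision diagram treatments also forbid new quantified variables in action effects and probabilities, so they do not cover the full language of Theorem 1.

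¹ We describe these last two works from recollection and have not compared our proof with them line by line.

## 6 Concluding Remarks

We have proved the correctness of the symbolic backup, under its original assumptions, by showing that two finite sets of numbers are equal. This explains why infinite domains cause no difficulty: however many actions are available, they produce only finitely many Q-values.

It also shows why the values are assumed constant. If an action $A(x)$ had Q-value $1-1/x$ for each positive integer $x$, and there were no other actions, Eq. (4) would have no solution. Finally, like the original theorem, our result concerns a single backup and hence every finite horizon. We make no claim that the infinite-horizon value function has a finite case representation. It can require infinitely many cases [Kersting *et al.*, 2004].
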